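\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Removing the Unseen Game Tree from Ludii's Universality Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proof that Ludii's game description language is universal places $k+1$ copies of a game tree on the board: one for each of the $k$ players, and one that nobody sees. We ask whether the unseen copy can be removed, so that the true state is recorded only in what the players see. We consider finite games with $k\ge2$ players, perfect recall and a public turn order, and descriptions that retain the states and decisions of the game. Exact removal is impossible in general. However, every such game with $n$ nodes can be described with error $\eps$, over all strategy profiles, by a Ludii game whose tree has $O(n(n/\eps^2)^{k/(k-1)})$ nodes for fixed $k$. Its only randomness is one fair die per player. We prove that this size is optimal in the worst case, up to a constant factor, for every fixed $k$ and all sufficiently small $\eps$. For two players it is $\Theta(n^3/\eps^4)$. The same bound is optimal when every chance move must be the roll of a known die that its roller sees.
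\end{abstract}

\section{Introduction}

A game description language lets a general game playing agent receive the rules of a game as input. Such a language is called universal if it can express every finite extensive-form game. Thielscher \cite{Thielscher} proved this for the Stanford language, and Soemers \textit{et al.}~\cite{Soemers} proved it for L-GDL, the language of the Ludii system \cite{Piette}.

For a game with $k$ players, the construction of \cite{Soemers} draws the game tree $k+1$ times. Each player sees one copy, on which markers show that player's information set. The last copy is hidden from everyone, and a neutral marker on it records the true state. Ludii has no nature player, and the construction hands nature's moves to the regular players. It is natural to ask whether nature's copy of the tree can be handed to them too: \textit{can a game be described so that every part of its state is seen by somebody?}

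Secret sharing suggests that it can. A hidden coin $\theta\in\{-1,1\}$ can be stored as two random signs with product $\theta$, one shown to each of two players. Neither player learns anything, yet the game has changed. If the first player has a public move with two options, she can use it to announce her sign, and the second player then knows the coin. Larger shares make this harder, and the question becomes how large they must be.

We determine the cost up to a constant factor. The setting is that of finite games with perfect recall and a public turn order, a fixed number $k\ge2$ of players, and descriptions that pass through the states of the game and offer the same decisions. For a game with $n$ nodes, a description whose tree has size
\begin{equation}\label{Eq:Main}
O\big(n\,(n/\eps^2)^{k/(k-1)}\big)
\end{equation}
suffices for error $\eps$ (Theorem~\ref{Thm:Upper}). For small $\eps$ this size is necessary, even for a cooperative game with a single coin toss, and even if only its best equilibrium payoff is to be preserved (Theorem~\ref{Thm:Coin}). If each chance move must be a known die seen by its roller, the same lower bound holds for games whose only chance event is an initial deal of correlated cards with full support (Theorem~\ref{Thm:Deal}).

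The requirement that the players' observations together determine the state is what separates decentralised Markov decision processes from their partially observable counterparts. Bernstein \textit{et al.}~\cite{Bernstein} meet it by adding an agent who sees everything and cannot act, which is the role of the unseen copy. Jointly controlled lotteries \cite{Aumann,Lehrer,Walsh} need no extra agent, but permit joint manipulations like the one above. Our upper bound uses a random table, as in the extractors of Chor and Goldreich \cite{Chor} and in leakage-resilient storage and secret sharing \cite{Davi,Kumar}. Nielsen and Simkin \cite{Nielsen} give lower bounds on share lengths in that setting. The exponent of $\eps$ in \eqref{Eq:Main} is the conjugate of the exponent in the Bohnenblust--Hille inequality \cite{BH}, which Montanaro \cite{Montanaro} used to bound the bias of XOR games. For a fixed game size, the exponent of $\eps$ in Theorem~\ref{Thm:Coin} can be obtained in that way. Our main technical step, Lemma~\ref{Lem:Main}, extends that bound to players who communicate. It applies to shares of any shape and distribution, and gives the dependence on $n$ and $\eps$ together, without logarithmic factors. We are not aware of an earlier bound of this kind.

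Section~\ref{Sec:Background} gives the definitions and Section~\ref{Sec:Construction} builds the Ludii game. Sections~\ref{Sec:Upper} and~\ref{Sec:Lower} prove the upper and lower bounds. Section~\ref{Sec:Discussion} discusses their scope, and Section~\ref{Sec:Conclusion} concludes.

\section{Background}\label{Sec:Background}

\subsection{Extensive-Form Games}

As in \cite{Soemers}, a game $\G$ is a finite tree whose leaves carry payoff vectors. Each inner node $s$ belongs either to one of the players $1,\dots,k$ or to nature, who selects a child with given probabilities. For each player $p$, all nodes are partitioned into information sets, and $\I(p,s)$ is the one containing $s$. Branches are numbered, and nodes in one information set of their mover have equally many branches. We write $n$ for the number of nodes, and take the root to be an inner node.

A pure strategy selects a branch at each information set where its owner moves. A \textit{strategy} is a distribution over pure strategies, and the players randomise independently. The \textit{outcome} of a strategy profile is the distribution it induces on the leaves. The \textit{distance} between two distributions is their total variation distance.

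Our players remember what they have seen. We therefore assume perfect recall and a public turn order, in the following form.

\begin{assumption}\label{As:Recall}
For every player $p$ and node $s$, the set $\I(p,s)$ determines who moves at $s$, the sequence of information sets of $p$ at the nodes on the path to $s$, and the moves that $p$ made on that path.
\end{assumption}

Where this fails, a player who watches the game of \cite{Soemers} move by move already learns more than $\G$ allows. Refining the information sets by what such a player learns restores the assumption without changing the tree. See \cite{Jakobsen,Kovarik} for the role of time in this issue.

\subsection{L-GDL}

An L-GDL description lists players, equipment, start rules, play rules and end rules. We use its ludemes as in \cite{Soemers}. A board is a set of vertices, on which \texttt{where} locates a piece and \texttt{fromTo} moves one. The ludeme \texttt{set Hidden} conceals a region from a player. A decision is offered as a list of \texttt{Select} moves. A chance move is a forced move, whose effect may be drawn with \texttt{random}.

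The \textit{view} of a player consists of the contents of the vertices visible to that player, and the identity of the mover. The player's \textit{history} is the sequence of their views and their own moves so far. We regard a Ludii game as an extensive-form game $\Hc$ in which forced moves are chance nodes and strategies may depend on histories. Its \textit{size} is the number of nodes in its tree.

\subsection{Descriptions That Retain the States of a Game}

In \cite{Soemers}, each node of $\G$ corresponds to one state of the Ludii game. To leave room for shares, we allow it to correspond to many states, and we allow additional chance moves.

\begin{definition}\label{Def:Cover}
A \textit{cover} of $\G$ is a finite game $\Hc$ with the same players, and a map $\pi$ from its nodes to those of $\G$, such that:
\begin{enumerate}
\item The root maps to the root. A node $h$ is a leaf exactly when $\pi(h)$ is, and then their payoffs agree.
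\item If $h$ is a decision node, then $\pi(h)$ has the same mover and the same number of branches, and the $i$th child of $h$ maps to the $i$th child of $\pi(h)$.
\item If $h$ is a chance node, each child maps to $\pi(h)$ or, provided that $\pi(h)$ is a chance node, to a child of $\pi(h)$.
\item The view of $p$ at $h$ determines $\I(p,\pi(h))$.
\end{enumerate}
The cover is \textit{open} if the $k$ views at $h$ together determine $\pi(h)$, for every $h$.
\end{definition}

If the true state can be read off the board and every vertex is visible to some player, the cover is open. We also study a second way of doing without nature. A cover has \textit{ordinary dice} if every chance node with more than one child is a roll by some player. This means that the player's history shows that it is their roll and what its probabilities are, and afterwards shows which branch was taken.

Every strategy of $\G$ can be played in a cover, by ignoring everything except the information sets of $\G$. We regard outcomes in $\Hc$ as distributions on the leaves of $\G$, through $\pi$. The next definition is an approximate version of the strategic equivalence used in perfect implementation \cite{Izmalkov}.

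\begin{definition}\label{Def:Error}
A cover has \textit{error at most $\eps$} if there are maps $\psi_p$ from the strategies of $p$ in $\Hc$ to those in $\G$, fixing every strategy of $\G$, with the following property. The outcome of every profile $\sigma$ in $\Hc$ is within distance $\eps$ of the outcome of $\psi(\sigma)=(\psi_1(\sigma_1),\dots,\psi_k(\sigma_k))$ in $\G$.
\end{definition}

If payoffs lie in $[0,1]$, every Nash equilibrium of either game then gives a $2\eps$-equilibrium of the other. The game $\G$ itself, which is what \cite{Soemers} sets out to reproduce, is a cover of size $n$ and error $0$. It is generally not open.

\subsection{Two Inequalities}

We use Bernstein's inequality \cite{Boucheron} in the following form. If $S$ is a sum of independent $\{0,1\}$-valued variables, with $\E S=\nu$, then for every $\lambda\ge0$,
\begin{equation}\label{Eq:Bernstein}
\Pr\big[\,|S-\nu|>\sqrt{2\nu\lambda}+\lambda\,\big]\le2e^{-\lambda}.
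\end{equation}
We also use the multiple Khintchine inequality. For a finite real array $A$ with $g$ indices, and independent uniform signs $\xi_q(i)$,
\begin{equation}\label{Eq:Khintchine}
\E\Big|\sum_{v}A(v)\prod_{q=1}^{g}\xi_q(v_q)\Big|
\ge2^{-g/2}\Big(\sum_vA(v)^2\Big)^{1/2}.
\end{equation}
The case $g=1$ is due to Szarek \cite{Szarek}. The general case follows by induction, since $\E(\sum_iZ_i^2)^{1/2}\ge(\sum_i(\E|Z_i|)^2)^{1/2}$.

\section{From Extensive-Form Games to Open Boards}\label{Sec:Construction}

Let $\G$ satisfy Assumption~\ref{As:Recall}. A \textit{plan} for nature selects one child at every chance node. Fix an integer $d\ge2$, write $[d]=\{1,\dots,d\}$, and fix a table $F$ that assigns a plan to each $x\in[d]^k$. The table is part of the rules, and so is known to all players.

We define a Ludii game $\G^F$ with \texttt{(players k)}. Each player $p$ first rolls a private fair die, with result $x_p\in[d]$. The players then play $\G$, with nature following the plan $F(x)$. We call a node $s$ \textit{consistent} with $x$ if every chance move on the path to $s$ agrees with $F(x)$.

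\subsection{Defining the Equipment and Start Rules}

The board consists of $k$ regions. The region of $p$ has one vertex for each information set of $p$, and $d+1$ vertices for the faces $0,\dots,d$. Face $0$ means that the die has not been rolled. Each player has one \texttt{Marker}, which starts on the information set of the root, and one \texttt{Counter}, which starts on face $0$. The region of $p$ is hidden from all other players. There is no neutral region.

The board nevertheless determines the true state.

\begin{lemma}\label{Lem:Open}
If $s$ and $s'$ are consistent with $x$, and $\I(p,s)=\I(p,s')$ for every $p$, then $s=s'$.
\end{lemma}

\begin{proof}
By Assumption~\ref{As:Recall}, the nodes have the same depth. If they differ, their paths take different branches at some node. This is not a chance node, since both paths follow $F(x)$. Its mover $p$ therefore made different moves on the two paths, and so $\I(p,s)\ne\I(p,s')$.
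\end{proof}

\subsection{Defining the Play Rules}

While some counter is on face $0$, the first player whose counter is there makes a forced move. A \texttt{random} ludeme with $d$ equal weights sends that counter to one of the faces $1,\dots,d$.

After the rolls, a chain of \texttt{if} ludemes has one case for each pair $(x,s)$ in which $s$ is an inner node consistent with $x$. Fig.~\ref{Fig:Case} shows such a case. By Lemma~\ref{Lem:Open}, different pairs have different conditions.

\begin{figure}[t]
\footnotesize
\begin{verbatim}
(if (and {
      (= (where "Counter" P1) <face x_1>)
      (= (where "Marker"  P1) <I(1,s)>)
      ...
      (= (where "Counter" Pk) <face x_k>)
      (= (where "Marker"  Pk) <I(k,s)>)
    })
  <moves for (x,s)>
  <next case>
)
\end{verbatim}
\caption{Recognising the rolls $x$ and the node $s$ without a neutral marker. In the conditions, bracketed terms stand for vertex indices.}
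\label{Fig:Case}
\end{figure}

If $s$ is a decision node, its $i$th branch is offered as \texttt{(move Select (from $i$) $\dots$)}. If $s$ is a chance node, player $1$ has one forced move, which selects vertex $0$ and leads to the child prescribed by $F(x)$. A move leading to $s'$ sends the marker of every player $p$ to $\I(p,s')$. Every move, including a roll, also restores the hidden regions and sets the next mover, as in \cite{Soemers}.

\subsection{Defining the End Rules}

For each $x$ and each leaf $s$ consistent with $x$, an end rule tests the condition of Fig.~\ref{Fig:Case} and awards the payoffs of $s$.

\section{Proof of Approximate Equivalence}\label{Sec:Upper}

\begin{theorem}\label{Thm:Upper}
Let $\G$ have $k\ge2$ players and $n$ nodes, and satisfy Assumption~\ref{As:Recall}. Let $0<\eps\le1$ and
\[
d=\big\lceil(4kn/\eps^2)^{1/(k-1)}\big\rceil.
\]
There is a table $F$ such that:
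\begin{enumerate}
\item Every vertex of $\G^F$ is visible to a player, and $\G^F$ is an open cover of $\G$ with ordinary dice.
\item Its size is at most $(n+1)d^k$.
\item Its error is at most $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Map the nodes at which dice are rolled to the root, and map $(x,s)$ to $s$. The first claim follows from the construction and Lemma~\ref{Lem:Open}. There are $1+d+\dots+d^{k-1}\le d^k$ rolling nodes and at most $nd^k$ other nodes, which gives the second claim.

By Assumption~\ref{As:Recall}, the history of $p$ at $(x,s)$ is determined by $x_p$ and $\I(p,s)$. A pure strategy in $\G^F$ therefore amounts to one pure strategy of $\G$ for each face. Let $\psi_p$ send it to the uniform mixture of these $d$ strategies, and extend $\psi_p$ linearly. This map fixes the strategies of $\G$. Outcomes are multilinear in the strategies, so it suffices to bound the error for pure profiles.

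For a leaf $z$, let $\rho(z)$ be the product of the chance probabilities on its path. A \textit{box} is a set $A_1\times\dots\times A_k\subseteq[d]^k$. For a box $R$, let $S_z(R)$ be the number of $x\in R$ with which $z$ is consistent.

Draw the plans $F(x)$ independently. Within each plan, draw the child of each chance node independently with its probability in $\G$. Then $S_z(R)$ is a sum of independent indicators, with mean $\rho(z)|R|$. Let $\lambda_z$ be the least $\lambda\ge0$ such that
\[
\big|S_z(R)-\rho(z)|R|\big|\le\sqrt{2\rho(z)|R|\lambda}+\lambda
\]
for all boxes $R$. There are at most $2^{kd}$ boxes, and $kd\ge4$. Hence \eqref{Eq:Bernstein} gives, for $t\ge0$,
\[
\Pr[\lambda_z>kd+t]\le2^{kd+1}e^{-kd-t}\le e^{-t}.
\]
Thus $\E\lambda_z\le kd+1\le2kd$. Fix a table $F$ for which $\Lambda=\sum_z\lambda_z\le2kdn$.

Now take any pure profile $\sigma$. Let $A_{p,z}$ be the set of faces for which the strategy of $p$ agrees with the path to $z$, and let $R_z=\prod_pA_{p,z}$. The probability of $z$ is $S_z(R_z)/d^k$ under $\sigma$, and $\rho(z)|R_z|/d^k$ under $\psi(\sigma)$. In particular, $\sum_z\rho(z)|R_z|=d^k$. By the Cauchy--Schwarz inequality, the distance between the two outcomes is at most
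\[
\frac{\sqrt{2d^k\Lambda}+\Lambda}{2d^k}\le\sqrt y+y,
\qquad y=\frac{kn}{d^{k-1}}\le\frac{\eps^2}{4}.
\]
This is at most $\eps$.
\end{proof}

\section{Proof of Optimality}\label{Sec:Lower}

Both lower bounds use games that consist of one chance move followed by a public conversation. The conversation is fixed before the cover is chosen, so it must allow the players to exploit shares of any shape. For instance, a cover may give long shares to some players and short shares to others, and may vary this at random. Offering every division of the speaking time would enlarge the tree by logarithmic factors when $k\ge3$. We instead offer uneven divisions only at a reduced total length.

\subsection{Defining the Conversation}

Fix $k\ge2$ and an integer $r\ge0$, and put $m=2^{(k-1)r}$. An \textit{allocation} is a vector $a$ of $k-1$ non-negative integers, with sum $|a|$, such that
\begin{equation}\label{Eq:Allocation}
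2|a|+\max_qa_q\le(2k-1)r.
\end{equation}
The conversation $K_r$ consists of the following public moves.
\begin{enumerate}
\item Player $1$ names a \textit{listener} $p\in\{1,\dots,k\}$.
\item The listener announces an allocation $(a_q)_{q\ne p}$.
\item Each player $q\ne p$ in turn announces $a_q$ bits and a sign.
\item The listener announces a sign.
\end{enumerate}
The \textit{verdict} is the product of the $k$ signs.

\begin{lemma}\label{Lem:Size}
For fixed $k$, the tree $K_r$ has at least $m$ leaves and $O(m)$ nodes.
\end{lemma}

\begin{proof}
The tree has depth $k+2$ and $k2^k\sum_a2^{|a|}$ leaves. The allocation $(r,\dots,r)$ gives the lower bound.

For any allocation, put $i=(k-1)r-|a|$. Then $i\ge0$, since otherwise some entry exceeds $r$ and \eqref{Eq:Allocation} fails. By \eqref{Eq:Allocation}, all entries are at most $r+2i$. They are therefore all at least $|a|-(k-2)(r+2i)=r-(2k-3)i$. It follows that
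\[
\sum_a2^{|a|}\le m\sum_{i\ge0}\big((2k-1)i+1\big)^{k-1}2^{-i}=O(m).\qedhere
\]
\end{proof}

\subsection{Pooling Information Through the Conversation}

Suppose that each player $q$ enters $K_r$ holding a private value $v_q$ from a finite set $V_q$. A \textit{protocol} specifies each player's announcements as a function of that value and the earlier announcements. It determines a verdict $W(v)$ for each $v\in V=V_1\times\dots\times V_k$.

\begin{lemma}\label{Lem:Main}
For every $k\ge2$ there is $\gamma_k>0$ with the following property. For every $r\ge0$, every array $T:V\to\mathbb R$ and every set $\Omega\subseteq V$ of size $N\ge1$, some protocol for $K_r$ satisfies
\[
\sum_{v\in V}T(v)W(v)\ge
\gamma_k\min\Big\{1,\frac{\sqrt m}{N^{\frac{k-1}{2k}}}\Big\}
\sum_{v\in\Omega}|T(v)|.
\]
\end{lemma}

For $r=0$, this follows from the Bohnenblust--Hille and H\"older inequalities. For general $r$, the speakers send hashes of their values, as in Slepian--Wolf coding \cite{Slepian}. Before hashing, we pass to a subset with controlled branching, in the spirit of \cite{Alon}. Here that subset must keep a constant fraction of the weight.

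\begin{proof}
Write $w(X)=\sum_{v\in X}|T(v)|$, and take logarithms to base $2$. Put
\[
\ell=\max\{r,\lceil(\log N)/k\rceil\},\qquad t=\ell-r.
\]

\textit{Step 1: choosing the listener.}
Number the elements of each $V_q$ as $1,2,\dots$, in non-increasing order of the number of points of $\Omega$ in which they occur. Element $i$ then occurs in at most $N/i$ points. Let $\Omega_p$ consist of the points of $\Omega$ whose $p$th coordinate is a largest one. Player $1$ always names a fixed $p$ with $w(\Omega_p)\ge w(\Omega)/k$.

Fix a value $i$ of the listener, and put
\[
X_i=\{v\in\Omega_p:v_p=i\},\quad j=\max\{0,\lceil\log i\rceil-\ell\}.
\]
All coordinates of points in $X_i$ are at most $i\le2^{\ell+j}$. Moreover,
\begin{equation}\label{Eq:Slice}
|X_i|\le2^{(k-1)\ell-j+1}.
\end{equation}
For $j=0$, this follows from the bound on the coordinates. For $j>0$, it follows from $|X_i|\le N/i$, $N\le2^{k\ell}$ and $i>2^{\ell+j-1}$. If $X_i$ is empty, the listener announces the zero allocation and we put $Y_i=\varnothing$. Otherwise we proceed as follows.

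\textit{Step 2: controlling the branching.}
Arrange $X_i$ in a prefix tree, with one level for each coordinate $q\ne p$. Number the children of each node in non-increasing order of the number of points below them. Let $b_q(v)$ be the number of the child that $v$ takes at level $q$, so that $b_q(v)\le2^{\ell+j}$. The child numbered $b$ holds at most a fraction $1/b$ of its parent's points. Hence $\prod_qb_q(v)\le|X_i|$. By \eqref{Eq:Slice}, the numbers $e_q=\ell+j-\log b_q(v)$ satisfy
\[
e_q\ge0,\qquad\sum_qe_q\ge kj-1.
\]

Let $u=\lfloor j/(2k)\rfloor+1$, and let $f_q$ be the largest multiple of $u$ not exceeding $\min\{e_q,kj\}$. These minima still sum to at least $kj-1$, so
\[
\sum_qf_q\ge kj-1-(k-1)u\ge kj-j/2-k.
\]
The integers $\alpha_q=\ell+j-f_q$ therefore satisfy
\begin{equation}\label{Eq:Alpha}
\begin{gathered}
\log b_q(v)\le\alpha_q\le\ell+j,\\
|\alpha|\le(k-1)\ell-j/2+k.
\end{gathered}
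\end{equation}
As $kj/u<2k^2$, each $f_q$ takes at most $2k^2$ values when $v$ ranges over $X_i$. So $\alpha$ is constant on some $Y_i\subseteq X_i$ with $w(Y_i)\ge w(X_i)/(2k^2)^{k-1}$. In the prefix tree of $Y_i$, the branching at level $q$ is at most $2^{\alpha_q}$. The union $Y=\bigcup_iY_i$ satisfies
\begin{equation}\label{Eq:Weight}
w(Y)\ge\frac{w(\Omega)}{k(2k^2)^{k-1}}.
\end{equation}

\textit{Step 3: choosing the allocation.}
Lower each entry of $\alpha$ by $t$, stopping at zero. Then keep lowering positive entries until the total decrease is $(k-1)t+k$ or the vector is zero. Call the result $a$. If $a\ne0$, then \eqref{Eq:Alpha} gives
\[
|a|\le(k-1)r-j/2,\qquad\max_qa_q\le r+j.
\]
In either case $a$ satisfies \eqref{Eq:Allocation}. The listener announces $a$ when holding the value $i$.

\textit{Step 4: choosing the announcements.}
For every $q\ne p$ and every element of $V_q$, draw a sufficiently long uniform bit string and a uniform sign, all independently. These are fixed in advance and known to everyone. Player $q$ announces the first $a_q$ bits of the string of $v_q$, and its sign $\xi_q(v_q)$.

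Partition $V$ into \textit{cells} according to $v_p$ and the announced bits, disregarding the signs. The listener knows the cell $L$ containing $v$, and announces the sign of
\[
Z_L=\sum_{v'\in L}T(v')\prod_{q\ne p}\xi_q(v'_q),
\]
choosing arbitrarily if this is zero. Then $\sum_vT(v)W(v)=\sum_L|Z_L|$.

For $v\in Y$, let $M(v)$ be the number of points of $Y$ in the cell of $v$. In a cell that meets $Y$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{v\in L}T(v)^2\Big)^{1/2}\ge\frac{w(L\cap Y)}{|L\cap Y|^{1/2}}.
\]
Taking the expectation over the signs, and using \eqref{Eq:Khintchine}, we obtain
\begin{equation}\label{Eq:Cells}
\E_\xi\sum_L|Z_L|\ge2^{-(k-1)/2}\sum_{v\in Y}\frac{|T(v)|}{\sqrt{M(v)}}.
\end{equation}

Now let $v\in Y_i$. A point $v'\in Y_i$ lies in the cell of $v$ with probability $\prod_{q:v'_q\ne v_q}2^{-a_q}$. We sum this product over the prefix tree of $Y_i$. At each branching on level $q$, at most one child contributes a factor $1$, and at most $2^{\alpha_q}$ children contribute a factor $2^{-a_q}$. Since $a_q\le\alpha_q$,
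\[
\E M(v)\le\prod_{q\ne p}(1+2^{\alpha_q-a_q})\le2^{k-1}\,2^{(k-1)t+k}.
\]

By Jensen's inequality, \eqref{Eq:Weight} and \eqref{Eq:Cells}, the expectation of $\sum_L|Z_L|$ is at least $2^{-(k-1)t/2}w(\Omega)$ times a positive constant depending only on $k$. Some choice of strings and signs attains this bound. Finally, $2^t\le\max\{1,2^{1-r}N^{1/k}\}$, which gives the stated inequality.
\end{proof}

\subsection{Open Covers}

Let $\Gamma_r$ be the following game. Nature tosses a fair coin $\theta\in\{-1,1\}$. The players see that it has been tossed, but not its result, and then hold the conversation $K_r$. All receive $1$ if the verdict equals $\theta$, and $0$ otherwise. Every strategy profile pays $1/2$. The game satisfies Assumption~\ref{As:Recall} and has $n=\Theta(2^{(k-1)r})$ nodes, so these games realise every size up to a constant factor.

\begin{theorem}\label{Thm:Coin}
For every $k\ge2$ there is $\beta>0$ such that the following holds for all $r\ge0$ and $0<\eps\le\beta$. Let $n$ be the number of nodes of $\Gamma_r$. Every open cover of $\Gamma_r$ in which no Nash equilibrium pays more than $1/2+\eps$ has size at least
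\[
\beta\,n\,(n/\eps^2)^{k/(k-1)}.
\]
In particular, this holds for every open cover with error at most $\eps$, and no open cover of $\Gamma_r$ has error $0$.
\end{theorem}

\begin{proof}
Call a node of the cover an \textit{entry node} if it is the first on its path that does not map to the root of $\Gamma_r$. Only chance moves precede an entry node. By condition~4 of Definition~\ref{Def:Cover}, every player recognises when one is reached, and later knows all the announcements.

Let $v_q$ be the view of player $q$ at the entry node. Let $P$ be the distribution of $v$, with support $\Omega$ of size $N$. Since the cover is open, the coin is a function $\theta(v)$ on $\Omega$. Put $T(v)=P(v)\theta(v)$ on $\Omega$, and $T(v)=0$ elsewhere.

The players can follow the protocol of Lemma~\ref{Lem:Main}, which earns them $\frac12+\frac12\sum_vT(v)W(v)$. Their payoffs are identical, so a profile with maximum payoff is a Nash equilibrium. Hence
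\[
\gamma_k\min\big\{1,\sqrt m\,N^{-(k-1)/(2k)}\big\}\le2\eps.
\]
For $\eps<\gamma_k/2$, this gives
\[
N\ge\big(\gamma_k^2m/(4\eps^2)\big)^{k/(k-1)}.
\]

There are at least $N$ entry nodes, and their subtrees are disjoint. Every conversation can be played from each of them, so the cover has at least $Nm$ leaves. Lemma~\ref{Lem:Size} gives $n=O(m)$, and the bound follows. A cover with error $0$ would satisfy the bound for all small $\eps$, and so could not be finite.
\end{proof}

Some player in this proof has at least $N^{1/k}$ possible views at the entry nodes. The number of faces in Theorem~\ref{Thm:Upper} is therefore also optimal in the worst case, up to a constant factor.

\subsection{Covers With Ordinary Dice}

A designer who is willing to alter the tree of $\Gamma_r$ could toss the coin after the conversation. We next consider games in which the players' information depends on the whole chance move from the start.

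Let $\mu$ be a distribution on a finite set $C=C_1\times\dots\times C_k$. In the game $\Delta_{\mu,r}$, nature draws $c$ from $\mu$ and shows the card $c_q$ to player $q$. The players then hold the conversation $K_r$. The payoffs are arbitrary, since the next theorem concerns distributions on leaves. This game needs no unseen vertex, but its cards are costly to deal with ordinary dice.

\begin{theorem}\label{Thm:Deal}
Let $k\ge2$, and let $\mu$ have full support and not be a product distribution. There is $\beta>0$, depending only on $\mu$, such that the following holds for all $r\ge0$ and $0<\eps\le\beta$. Let $n$ be the number of nodes of $\Delta_{\mu,r}$. Every cover of $\Delta_{\mu,r}$ with ordinary dice and error at most $\eps$ has size at least $\beta\,n\,(n/\eps^2)^{k/(k-1)}$.
\end{theorem}

\begin{proof}
Let $\mu_0=\min_c\mu(c)$, and take $\eps<\mu_0$. Define entry nodes as before. This time let $v_q$ be the whole history of $q$ at the entry node, which determines $c_q$. Let $P$ be the distribution of $v$, with support $\Omega$ of size $N$, and let $V_q$ be the support of $v_q$. The distribution of the cards under $P$ is within $\eps$ of $\mu$, so every card occurs. We may therefore define a distribution with full support on $V$ by
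\[
Q(v)=\mu(c)\prod_qP(v_q\mid c_q),
\]
where $c$ is the deal determined by $v$. We show that $P$ and $Q$ are far apart, although no protocol distinguishes them well.

\textit{Step 1: $P$ and $Q$ are far apart.}
The $k$ histories determine all the rolls, and hence the entry node. Its probability is the product of the probabilities of those rolls. Grouping the rolls by player gives functions $g_q$ with
\begin{equation}\label{Eq:Product}
P(v)=\prod_qg_q(v_q)\qquad\text{for }v\in\Omega.
\end{equation}

Since $\mu$ is not a product, the card of some player $p$ is not independent of the other cards. So there are deals $c,c'$ for which exchanging the $p$th coordinates gives deals $\tilde c,\tilde c'$ with $\mu(c)\mu(c')>\mu(\tilde c)\mu(\tilde c')$. Choose $\delta\in(0,1)$, depending only on $\mu$, with
\[
(1-\delta)^2\mu(c)\mu(c')>(1+\delta)^2\mu(\tilde c)\mu(\tilde c').
\]
Call $v$ \textit{good} if $|P(v)-Q(v)|\le\delta Q(v)$. Good points lie in $\Omega$.

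Draw $v$ from $Q(\cdot\mid c)$ and, independently, $v'$ from $Q(\cdot\mid c')$. Exchanging their $p$th coordinates gives points $\tilde v$ and $\tilde v'$ with distributions $Q(\cdot\mid\tilde c)$ and $Q(\cdot\mid\tilde c')$. If all four points were good, the choice of $\delta$ would give $P(v)P(v')>P(\tilde v)P(\tilde v')$, whereas \eqref{Eq:Product} would give equality. So one of the four fails to be good with probability at least $1/4$.

The points that are not good thus have $Q$-probability at least $\mu_0/4$, and $\sum_v|P(v)-Q(v)|\ge\delta\mu_0/4$. Half of this sum comes from points with $P(v)>Q(v)$, which lie in $\Omega$. Hence
\begin{equation}\label{Eq:Far}
\sum_{v\in\Omega}|P(v)-Q(v)|\ge\delta\mu_0/8.
\end{equation}

\textit{Step 2: one history reveals little beyond its card.}
Fix any player $p$ and a set $A\subseteq V_p$. Let $p$ announce the sign $+1$ exactly when $v_p\in A$, and let the others follow pure strategies of $\Delta_{\mu,r}$ that ignore their cards. The maps of Definition~\ref{Def:Error} fix the latter strategies. In the image profile, $p$ therefore announces $+1$ with a probability $f(c_p)$ that depends only on $c_p$. For every deal $c$, the error bound gives
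\begin{align*}
|P(c,\,v_p\in A)-\mu(c)f(c_p)|&\le\eps,\\
|P(c_p,\,v_p\in A)-\mu(c_p)f(c_p)|&\le\eps,\\
|P(c_p)-\mu(c_p)|&\le\eps.
\end{align*}
The last two imply $\mu(c_p)\,|P(v_p\in A\mid c_p)-f(c_p)|\le2\eps$. As $\mu(c)\le\mu(c_p)$, the first then gives
\[
|P(c,\,v_p\in A)-Q(c,\,v_p\in A)|\le3\eps.
\]
This holds for every $c$ and $A$. So the distributions of $(c,v_p)$ under $P$ and $Q$ are within distance $3|C|\eps$.

\textit{Step 3: no protocol distinguishes $P$ from $Q$ well.}
Let $\sigma$ be a protocol, regarded as a profile in the cover. Let $\tau_p$ be the strategy of $\Delta_{\mu,r}$ that privately draws $v_p$ from $P(\cdot\mid c_p)$ and then follows $\sigma_p$. The expected verdict is $\sum_vP(v)W(v)$ under $\sigma$, and $\sum_vQ(v)W(v)$ under $\tau$.

Fix any strategies of $\Delta_{\mu,r}$ for the players other than $p$. Against them, the outcomes of $\sigma_p$ and $\tau_p$ arise by the same random process from $(c,v_p)$, drawn under $P$ and $Q$ respectively. By Step~2 they are within distance $3|C|\eps$. The outcomes of $\psi_p(\sigma_p)$ and $\tau_p$ are consequently within distance $(3|C|+1)\eps$. We pass from $\sigma$ to $\psi(\sigma)$, and then replace $\psi_p(\sigma_p)$ by $\tau_p$ for one player at a time. This gives
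\[
\sum_v(P(v)-Q(v))W(v)\le2\big(1+k(3|C|+1)\big)\eps.
\]

Now apply Lemma~\ref{Lem:Main} to $T=P-Q$. With \eqref{Eq:Far}, it shows that $\min\{1,\sqrt m\,N^{-(k-1)/(2k)}\}\le B\eps$, where $B$ depends only on $\mu$. For $\eps<1/B$, we obtain $N\ge(m/(B\eps)^2)^{k/(k-1)}$. As before, the cover has at least $Nm$ leaves, and $n=O(|C|m)$.
\end{proof}

For fixed $\mu$ and $r$ as in Theorem~\ref{Thm:Deal}, the optimal size with ordinary dice is thus $\Theta(\eps^{-2k/(k-1)})$. For example, suppose that two players are dealt uniform bits that agree with probability $3/4$. No cover with ordinary dice is exact, even if it uses many rounds of loaded dice and private signals, and error $\eps$ costs $\Theta(\eps^{-4})$ nodes.

\section{Discussion}\label{Sec:Discussion}

The players of $\Gamma_r$ pool their shares because they want the same result. In constant-sum games, if only equilibrium strategies and payoffs matter, the usual jointly controlled lottery \cite{Aumann} is enough. Let $k\ge2$, and let $\G$ be constant-sum, satisfy Assumption~\ref{As:Recall} and have rational chance probabilities. Take $F(x)=\phi(x_1+\dots+x_k\bmod d)$, where $d$ and $\phi$ are chosen so that a uniform residue gives a correctly distributed plan.

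Whenever one player ignores their die, the plan is independent of the other dice, and $\sigma$ has exactly the outcome of $\psi(\sigma)$. Equilibria of $\G$ therefore remain equilibria. Conversely, write $u_p$ and $u_p^F$ for expected payoffs in $\G$ and $\G^F$. An equilibrium $\sigma$ of $\G^F$ satisfies
\[
u^F_p(\sigma)\ge\max_{\tau_p}u_p(\tau_p,\psi(\sigma)_{-p})\ge u_p(\psi(\sigma)).
\]
The two ends have the same sum over $p$, so equality holds throughout. Thus $\psi(\sigma)$ is an equilibrium of $\G$ with the same payoffs.

The lower bounds use no feature of L-GDL, and apply to covers written in any language. They do depend on retaining the players and their decisions. An extra player without moves could hold the true state \cite{Bernstein}. Alternatively, all players could submit complete strategies before any die is rolled, after which the dice could be public. That would preserve the normal form, but nobody would make a decision during the game. Our lower bounds make no claim about such reformulations.

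\section{Conclusion}\label{Sec:Conclusion}

The unseen copy of the game tree in Ludii's universality construction cannot in general be shared out exactly among the players, as long as the states and decisions of the game are retained. For a fixed number $k\ge2$ of players with perfect recall and a public turn order, sharing it out with small error $\eps$ takes a tree of size $\Theta(n(n/\eps^2)^{k/(k-1)})$ in the worst case. One private fair die per player attains this bound.

Two questions remain open. The table in Theorem~\ref{Thm:Upper} is found by a probabilistic argument, and an explicit table with equally small dice could allow much shorter rule files. Also, Theorem~\ref{Thm:Deal} assumes full support, and so does not decide which deals from a deck without replacement can be made exactly with ordinary dice.

\end{document}
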